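# SHARP LIMITS FOR EFFICIENT KV-CACHE AUDITS FROM SAVED ATTENTION OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of the information in saved attention outputs can an efficient audit use? We study upper bounds on a scalar attention output over all KV caches that lie in given quantization boxes and reproduce the saved records. Assuming P ≠ NP, we determine the threshold for the worst-case additive slack of polynomial-time bounds. Let the boxes fix each score to within $\pm\eta$, and let the Values be exact, with target components in $[-1,1]$. If all records share one query, the threshold is

$$2\tanh\!\Big(\tfrac14\log\big(\cosh^2\!\eta\,\cosh\tfrac\eta2\big)\Big)=\tfrac{9}{16}\eta^2+O(\eta^4).$$

A cone program comes arbitrarily close to it, and any smaller slack is NP-hard. On this class, the existing normalizer-residual certificate can lose the full codec-only range $2\tanh\eta$. With two records at different queries and growing Value width, any fixed improvement on that range is NP-hard. Both thresholds extend to quantized Values, the first as a variational constant that we evaluate within a factor of two. The hard instances use inverse-polynomial record errors.

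## 1 INTRODUCTION

A quantized Key–Value (KV) cache specifies a box of possible originals. Attention outputs saved before compression cut this box down to a smaller compatible set. Anonymous (2026) audits retention decisions by bounding a later attention output over that set. Their certificate linearizes each record and pays a remainder for Key error. They list tighter Key remainders as future work.

For example, suppose the codec fixes every score to within $\pm0.1$. Let the Values be exact, with target components in $[-1,1]$. Without records, the target can vary over a range of about $0.1993$. Records may shrink this range to a point, but the auditor must prove that they do. Call the distance from its bound to the true endpoint its *slack*. We ask: *what slack can a polynomial-time certificate guarantee?*

The answer depends on the number of distinct recorded queries. With one, we guarantee slack $0.0057$ in this example and prove that slack $0.0056$ is NP-hard. The residual certificate can lose the whole range on the same class. With two recorded queries, even slack $0.199$ is NP-hard.

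The two cases differ in convexity. Records at one query impose convex constraints on the masses and weighted Values of the rows, so only the target needs relaxing. We relax it row by row, compute the loss, and turn every such loss into an equally large hardness gap. A second query can force the masses to encode Boolean variables.

## 2 Related work

Several certificates bound attention error from a quantized cache. Calver (2026) checks each read and keeps the originals for fallback. Gao et al. (2026) store residual projections to narrow the score intervals. Anonymous (2026) conditions on saved outputs, which couple the rows, and proves soundness and conditions for strict gain. We use that model. We know of no earlier approximation threshold for its endpoint.

Attention verification bounds outputs over prescribed input sets. Wei et al. (2023) give convex softmax bounds. Vertex-Softmax optimizes exactly over independent score intervals (Rezazadeh & Gholami Davoodi, 2026). Ataei (2026) proves hardness, including hardness of approximation, when a query and a Key vary jointly in boxes. He solves the fixed-query problem in polynomial time. Our queries are all known and our boxes are independent, so our hardness comes from the records.

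Convexifying a separable problem term by term is classical (Aubin & Ekeland, 1976; Udell & Boyd, 2016). We use the hull formulation of Balas (1998). Bellare & Rogaway (1995) encode two-prover games as continuous programs. Feige (1998), Raghavendra (2008) and Barman et al. (2021) match relaxation gaps by hardness. Our reduction follows this approach and indexes its copies as in the long code (Bellare et al., 1998). Lemma 1 is a standard bound associated with Birkhoff (1957). The factors $\cosh^2\eta$ and $1/\cosh(\eta/2)$ are generalized Kantorovich constants (Furuta et al., 2005). Our contributions are the encoding by attention records and the matching audit thresholds.

## 3 Background and certificate slack

We absorb $1/\sqrt{d_k}$ into the queries. A cache $X=(k_i,v_i)_{i\le n}$ lies in a product $\mathcal C=\prod_i(\mathcal K_i\times\mathcal V_i)$ of compact coordinate boxes. For a query $q$ and a nonempty mask $T$,

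$$y(q,T;X)=\frac{\sum_{i\in T}e^{q^\top k_i}v_i}{\sum_{i\in T}e^{q^\top k_i}}\in\mathbb R^{d_v}.$$

Record $e\le N_{\rm rec}$ consists of $(q_e,T_e,\widehat y_e,\epsilon_e)$. The target is $f(X)=a^\top y(q_\star,T_\star;X)$. A call is *unmasked* if it sees every row. For $\zeta\ge0$, put

$$\mathcal P_Y(\zeta)=\{X\in\mathcal C:\|y(q_e,T_e;X)-\widehat y_e\|_2\le\epsilon_e+\zeta\ \ \forall e\},\qquad u(\zeta)=\max_{\mathcal P_Y(\zeta)}f. \tag{1}$$

The set $\mathcal P_Y(0)$ is the compatible set of Anonymous (2026) when the cells imply their joint radius constraint. It is promised to be nonempty. The length of $a$ is immaterial, since it can be absorbed into the Values and records.

Fix rationals $\eta>0$ and $\omega\in[0,1]$. An instance has *class* $(\eta,\omega)$ if every row satisfies two conditions:

- For each record or target query $q$, the interval $q^\top\mathcal K_i$ has length at most $2\eta$.
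- The interval $a^\top\mathcal V_i$ lies in $[-1,1]$ and has length at most $2\omega$.

A *certifier with slack* $\gamma$ receives a rational instance and a rational tolerance $\zeta>0$. It returns $U$ with

$$u(0)\le U\le u(\zeta)+\gamma. \tag{2}$$

The tolerance avoids exact comparisons of sums of exponentials and may be exponentially small. Polynomial time means polynomial in the bit length and in a bound $B$ on all absolute scores.

**Lemma 1 (Reweighting).** *Take two weighted means of the same numbers from an interval of length $\ell$. If all ratios of corresponding weights lie in some $[c,c\Lambda]$ with $c>0$, the means differ by at most $\ell\tanh(\frac14\log\Lambda)$.*

Appendix A gives the proof. Each $a^\top v_i$ lies within $\omega$ of a fixed center in $[-1+\omega,1-\omega]$. Two caches have weight ratios in $[e^{-2\eta},e^{2\eta}]$. Hence the codec alone gives

$$\max_{\mathcal C}f-\min_{\mathcal C}f\le W(\eta,\omega):=2\omega+2(1-\omega)\tanh\eta. \tag{3}$$

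## 4 An optimal certificate at one recorded query

Suppose that all records use the same query $q$. Their masks and the target query are arbitrary. The records see the cache only through its moments

$$\Phi(X)=\big(e^{q^\top k_i},\,e^{q^\top k_i}v_i\big)_{i\le n}.$$

Row $i$ has moment set $\{(w,m):w_i^-\le w\le w_i^+,\ m\in w\mathcal V_i\}$. Thus $\Phi(\mathcal C)$ is convex.

A *mixture* $\mathbf X$ is a random cache in $\mathcal C$ with finite support. Its pooled target is

$$f(\mathbf X)=\frac{\mathbb E\sum_{i\in T_\star}e^{q_\star^\top k_i}a^\top v_i}{\mathbb E\sum_{i\in T_\star}e^{q_\star^\top k_i}}.$$

By convexity, some single cache has moments $\mathbb E\Phi(\mathbf X)$. Its target may be smaller than the pooled one.

A *template* consists of rational boxes with scalar Values and two rational queries $q,q_\star$ obeying the class conditions. Its target is unmasked, with $a=1$. Define

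$$\Gamma(\eta,\omega)=\sup\Big[f(\mathbf X)-\max\{f(X):X\in\mathcal C,\ \Phi(X)=\mathbb E\Phi(\mathbf X)\}\Big], \tag{4}$$

where the supremum runs over templates and their mixtures.

**Theorem 2 (Threshold for one recorded query).** *Consider instances of class $(\eta,\omega)$ whose records share one query.*

1. *For every $\delta>0$, slack $\Gamma(\eta,\omega)+\delta$ is achievable in time polynomial in the input and $1/\delta$. If $q_\star=q$, slack $\delta$ is achievable.*
2. *Every fixed slack below $\Gamma(\eta,\omega)$ is NP-hard. This holds for one unmasked record with growing Value width. It also holds for scalar Values with a growing number of masked records.*

*The hard instances have an unmasked target, constant Key width and scores $O(\log n)$. Their allowances and tolerance are inverse-polynomial in $n$.*

The certificate is built as follows. Cut $\mathcal K_i$ into at most $\lceil4\eta/\delta\rceil$ nonempty closed slabs, on each of which $(q_\star-q)^\top k$ varies by at most $\delta$. In each slab, find a minimizer and a maximizer of $q^\top k$ by linear programming. Call these Keys $k_{ij}$. Introduce variables

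$$\lambda_{ij}\ge0,\qquad\sum_j\lambda_{ij}=1,\qquad z_{ij}\in\lambda_{ij}\mathcal V_i. \tag{5}$$

They describe a mixture whose row $i$ equals $(k_{ij},z_{ij}/\lambda_{ij})$ with probability $\lambda_{ij}$. For each record $e$, and for $e=\star$, put

$$(Z_e,b_e)=\sum_{i\in T_e}\sum_je^{q_e^\top k_{ij}}(\lambda_{ij},z_{ij}).$$

Define

$$H(\zeta)=\max\Big\{\frac{a^\top b_\star}{Z_\star}:\ \text{(5) holds and }\|b_e-Z_e\widehat y_e\|_2\le(\epsilon_e+\zeta)Z_e\ \ \forall e\Big\}. \tag{6}$$

The scaling of Charnes & Cooper (1962) turns this into one second-order cone program with $O(nd_v\lceil\eta/\delta\rceil)$ variables.

*Proof of part 1.* We claim that, for every $\zeta\ge0$,

$$u(\zeta)-\delta\le H(\zeta)\le u(\zeta)+\Gamma(\eta,\omega). \tag{7}$$

Take $X\in\mathcal P_Y(\zeta)$ and keep each $v_i$. Replace $k_i$ by a mixture of the two selected Keys in its slab, with mean record weight $e^{q^\top k_i}$. Every record output is unchanged. Each target weight changes by a factor in $[e^{-\delta},e^\delta]$. Lemma 1 bounds the target change by $2\tanh(\delta/2)\le\delta$. This proves the left inequality.

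Conversely, take an optimal mixture in (6). The rows of $T_\star$, with scalar Values $a^\top v_i$, form a template. By (4), some template cache matches their mean moments and loses at most $\Gamma$ in the target. Keep its Keys. Outside $T_\star$, choose any Keys with the mixture's mean record weights. Give every row the Value

$$\mathbb E[e^{q^\top k_i}v_i]\,/\,\mathbb Ee^{q^\top k_i}\in\mathcal V_i.$$

On $T_\star$, these vectors project to the Values of the template cache. The resulting cache has the mixture's mean moments, so it lies in $\mathcal P_Y(\zeta)$. This proves the right inequality.

If $q_\star=q$, both conversions preserve the target, and $H(\zeta)=u(\zeta)$. Appendix B computes $U$ with $H(0)+\delta\le U\le H(\zeta)+3\delta$ in polynomial time. Combine this with (7) and rescale $\delta$. □

### 4.1 The value of the threshold

Put $\Lambda_\eta=\cosh^2\eta\,\cosh(\eta/2)$ and $\Gamma_0(\eta)=2\tanh(\frac14\log\Lambda_\eta)$.

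**Theorem 3 (Optimal Key remainder).** *We have $\Gamma(\eta,0)=\Gamma_0(\eta)=\frac9{16}\eta^2+O(\eta^4)$. For every $\omega\in[0,1]$,*

$$\max\{\Gamma_0(\eta),\,2\omega\tanh\eta\}\le\Gamma(\eta,\omega)\le\Gamma_0(\eta)+2\omega\tanh\eta. \tag{8}$$

The factor $\cosh^2\eta$ comes from rows whose target score error is the negative of their record score error. The factor $\cosh(\eta/2)$ comes from rows where it is half of that error. Appendix A shows that no other rows are worse. For fine Keys and coarse Values, meaning $\eta/\omega\to0$, (8) gives $\Gamma=(2+o(1))\eta\omega$.

### 4.2 Comparison with the residual certificate

The remainder in Anonymous (2026, Theorem 2) has second order. Its effect on the endpoint can have first order.

**Proposition 4 (Loss from linearizing a record).** *With one record and exact scalar Values, that certificate has worst-case slack at least $W(\eta,0)=2\tanh\eta$, even with optimal coefficients.*

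*Proof.* Take three rows with scalar Keys centered at $0,-L,-L$, errors $\Delta_i\in[-\eta,\eta]$, and Values $1,1,-1$. Add three known rows with Keys $-\eta,-L-\eta,-L+\eta$ and Values $-1,-1,1$. An exact unmasked record with query $1$ and output $0$ says

$$(e^{\Delta_1}-e^{-\eta})+e^{-L}(e^{\Delta_2}-e^{-\eta})+e^{-L}(e^\eta-e^{\Delta_3})=0.$$

Each term is nonnegative, so $\Delta=(-\eta,-\eta,\eta)$. Choose $q_\star=-1$, $T_\star=\{2,3\}$ and $a=-1$. Then $f=\tanh((\Delta_2-\Delta_3)/2)$. By compactness, $u(\zeta)\to-\tanh\eta$ as $\zeta\to0$.

Let $\bar k_i$ and $\eta_i$ be the Key centers and halfwidths. The enclosure proof of the cited theorem uses this record only through

$$\Big|\sum_ie^{\bar k_i}(1+\Delta_i)v_i\Big|\le\sum_ie^{\bar k_i}|v_i|\,(e^{\eta_i}-1-\eta_i).$$

Its bound therefore covers every cache in $\mathcal C$ satisfying this inequality. At $\Delta=(e^{-\eta}-1,\eta,-\eta)$, the left side is $O(e^{-L})$ and the right side exceeds $e^\eta-1-\eta$. For large $L$ this cache is covered. Its target is $\tanh\eta$. □

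## 5 Hardness of any smaller slack

Records can enforce linear equations on the row moments. Fix a template and rational caches $X_1,\dots,X_D$ in its boxes. A *linked system* has unknowns $x\in[0,1]^m$ and $p\ge1$ template caches $X^{(1)},\dots,X^{(p)}$, called copies. Its equations are

$$Ax=b,\qquad\Phi(X^{(c)})=\sum_{j\in J_c}x_j\,\Phi(X_{d(c,j)})\quad(c\le p). \tag{9}$$

The entries of $A$ and $b$ lie in $\{0,\pm1\}$. The sets $J_c$ and indices $d(c,j)$ are given.

**Lemma 5 (Encoding by records).** *Fix $\beta\in(0,1)$. In polynomial time, a linked system can be converted into an instance of class $(\eta,\omega)$ and a tolerance $\zeta$, in either form of Theorem 2(2). Each cache of the instance determines values of the unknowns, and:*

- *(a) Every exact solution of (9) comes from a cache in $\mathcal P_Y(0)$.*
- *(b) Every cache in $\mathcal P_Y(\zeta)$ satisfies each scalar equation within $\beta$.*
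- *(c) The target is within $\beta$ of the pooled target of the uniform mixture of the copies.*

Appendix C gives both constructions.

We reduce from the following game. A 3CNF formula has three distinct variables per clause and five occurrences per variable. A referee draws $t$ independent uniform clauses and a uniform variable from each. One player receives the clause tuple $P$ and names a satisfying assignment for each clause. The other receives the variable tuple $Q$, which is uniform, and answers in $\{0,1\}^t$. They win if their answers agree.

Satisfiable formulas have a perfect strategy. For every $\beta>0$, there is a constant $t$ for which it is NP-hard to distinguish satisfiable formulas from those with game value at most $\beta$ (Feige, 1998, Section 2; Raz, 1998).

*Proof of Theorem 2(2).* Fix $\gamma<\Gamma$, and take a template and a mixture whose gap in (4) exceeds $\gamma$. Choose $f_0,f_1$ with $f_1-f_0>\gamma$ such that $f(\mathbf X)>f_1$ and every cache with moments $\mathbb E\Phi(\mathbf X)$ has target below $f_0$. By compactness, the latter holds for all moments within some distance $2\tau>0$ of $\mathbb E\Phi(\mathbf X)$.

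A small perturbation makes the atoms and probabilities rational. We may therefore assume that $\mathbf X$ is uniform on a list $X_1,\dots,X_D$, with mean moments $\bar\Phi$, and

$$f(\mathbf X)>f_1,\qquad\|\Phi(X)-\bar\Phi\|_2\le\tau\ \Longrightarrow\ f(X)<f_0. \tag{10}$$

Implicit constants below depend only on these data and $\eta$. Choose a small $\beta\le1/2$, and then the corresponding $t$.

*The system.* Introduce a variable $x_{P,j}$ or $x_{Q,\ell}$ for every question and permitted answer. Require

$$\sum_jx_{P,j}=1,\qquad\sum_\ell x_{Q,\ell}=1,\qquad\sum_{j\text{ agreeing with }\ell}x_{P,j}=x_{Q,\ell},$$

the last for every possible question pair $(P,Q)$ and every $\ell$. For each $Q$ and each function $h:\{0,1\}^t\to\{1,\dots,D\}$, add a copy with

$$\Phi(X^{(Q,h)})=\sum_\ell x_{Q,\ell}\,\Phi(X_{h(\ell)}). \tag{11}$$

The system has polynomial size. Apply Lemma 5.

*The records are consistent.* In each clause, choose independently and uniformly among the four assignments with an odd number of true literals. Each variable is then unbiased. These distributions solve the equations on $x$ with $x_{Q,\ell}=2^{-t}$. Convexity of $\Phi(\mathcal C)$ supplies the copies. Thus $\mathcal P_Y(0)\ne\varnothing$ for every formula.

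*Satisfiable formulas.* A perfect strategy gives a Boolean solution $x$. If it answers $\ell$ to $Q$, set $X^{(Q,h)}=X_{h(\ell)}$. Every list entry occurs equally often among the copies. Hence $u(0)\ge f_1-\beta$.

*Formulas of value at most $\beta$.* Take a cache in $\mathcal P_Y(\zeta)$. Let the first player answer $j$ with probability proportional to $x_{P,j}$. Let the second choose a largest $x_{Q,\ell}$. On $(P,Q)$ they win with probability at least $(\max_\ell x_{Q,\ell}-\beta)/(1+\beta)$. Therefore

$$\mathbb E_Q\sum_\ell x_{Q,\ell}^2\le(1+\beta)\,\mathbb E_Q\max_\ell x_{Q,\ell}\le(1+\beta)(2+\beta)\beta\le4\beta.$$

Equation (11) and the normalization of $x_Q$ hold within $\beta$, so

$$\Phi(X^{(Q,h)})-\bar\Phi=\sum_\ell x_{Q,\ell}\big(\Phi(X_{h(\ell)})-\bar\Phi\big)+O(\beta).$$

For uniform $h$, the summands are independent and have mean zero. It follows that $\mathbb E_{Q,h}\|\Phi(X^{(Q,h)})-\bar\Phi\|_2^2=O(\beta)$. By Markov's inequality and (10), all but an $O(\beta)$ fraction of the copies have target below $f_0$. The target normalizers of two copies differ by a factor of at most $e^{2\eta}$, and every target is at most one. Thus $u(\zeta)\le f_0+O(\beta)$.

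For small $\beta$, the two cases are separated by more than $\gamma$. Any $U$ satisfying (2) distinguishes them. □

### 5.1 When a second query removes the guarantee

Discarding the records and applying Theorem 2(1) with $q=q_\star$ gives slack $W+\delta$ on every instance, by (3). With two recorded queries, this is optimal.

**Theorem 6 (Threshold for two recorded queries).** *On class $(\eta,\omega)$, every fixed slack below $W(\eta,\omega)$ is NP-hard. This holds with two unmasked records, an unmasked target, $d_k=3$, growing Value width, scores $O(\log n)$, and inverse-polynomial allowances and tolerance.*

*Proof.* Use a two-row template with $q=q_\star=1$, Keys in $[-\eta,\eta]$, and Value intervals $[1-2\omega,1]$ and $[-1,-1+2\omega]$. Let $X_+$ have Keys $(\eta,-\eta)$ and the largest Values. Let $X_-$ have Keys $(-\eta,\eta)$ and the smallest Values. Then $f(X_\pm)=\pm W/2$.

It is NP-hard to decide whether a family of triples of Boolean variables admits exactly one true variable per triple (Garey & Johnson, 1979, problem LO4). Add a switch variable $x_0$, and give every variable $x_j$ a complement $x_j'$. Form the linked system

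$$x_j+x_j'=1,\qquad x_i+x_j+x_k=x_0\ \text{ for each triple},\qquad\Phi(X^{(1)})=x_0\Phi(X_+)+x_0'\Phi(X_-).$$

Fix $\tau\in(0,1/5)$. Appendix C.3 adds a second record to the one-record encoding, for a sufficiently small $\beta\le\tau$. Every Boolean solution remains compatible. Every cache in $\mathcal P_Y(\zeta)$ has each pair $(x_j,x_j')$ within $\tau$ of $(0,1)$ or $(1,0)$, coordinatewise.

Setting all $x_j=0$ shows that $\mathcal P_Y(0)\neq\varnothing$. If the triples admit a solution, we can take $x_0=1$, so $u(0)\ge W/2-\beta$.

Otherwise, round the variables of any cache in $\mathcal P_Y(\zeta)$. Each triple equation then has an integer error of size at most $4\tau+\beta<1$, so it holds exactly. The switch must therefore round to zero, and $\Phi(X^{(1)})=\Phi(X_-)+O(\tau)$. Since $q=q_\star$ in the template, its target is a Lipschitz function of its moments. Hence $u(\zeta)\le-W/2+O(\tau)$. Take $\tau$ small. □

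Both reductions also limit certificates that are expensive to find but cheap to check. A sound bound with smaller slack would refute each negative instance. Unless NP = coNP, such bounds cannot always have polynomial-size proofs checkable in polynomial time.

## 6 Record size and the scope of the thresholds

The hard instances in Theorem 2 let either the Value width or the record count grow. One of them must grow, unless P = NP.

**Proposition 7 (Bounded record size).** *Fix $\eta$, $\delta>0$ and a bound on $N_{\rm rec}d_v$. On class $(\eta,\omega)$ with one recorded query, slack $\delta$ is achievable in polynomial time.*

Appendix B proves this by enumerating slabs for the heaviest target rows. The cost is exponential in $N_{\rm rec}d_v/\delta$.

Table 1: Infimum of the worst-case slack achievable in polynomial time for box priors, assuming P ≠ NP.

| Recorded queries | Class $(\eta,\omega)$ | Exact Values |
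|---|---|---|
| One, equal to the target query | $0$ | $0$ |
| One, with bounded $N_{\rm rec}d_v$ | $0$ | $0$ |
| One, unrestricted record size | $\Gamma(\eta,\omega)$ | $\frac9{16}\eta^2+O(\eta^4)$ |
| Two or more, unrestricted record size | $W(\eta,\omega)$ | $2\tanh\eta$ |

## 7 Conclusion and Future Work

For box priors and one recorded query, the worst-case slack of the residual certificate can be reduced from first to second order. Program (6) approaches the best constant possible in polynomial time, unless P = NP. With two recorded queries, no efficient certificate improves the codec-only worst-case slack under the same assumption. These lower bounds use constructed caches and do not preclude gains on caches from trained models.

Three questions remain. We have not found a closed form for $\Gamma$ when $\omega>0$. Our slack guarantee does not cover an active joint radius constraint. The two-query threshold at a fixed Value width is also open.

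## AI USE STATEMENT

An AI system produced this manuscript and its proofs. They have not been checked by a proof assistant.

## A PROOF OF THE OPTIMAL KEY REMAINDER

### A.1 Reweighting

We prove Lemma 1, assuming $\Lambda>1$. Normalize both weightings. Their ratio $\rho$ then has mean one and lies in some $[c,c\Lambda]$. The means differ by at most $\ell\,\mathbb E(\rho-1)_+$. Bounding $(\rho-1)_+$ by its chord gives

$$\mathbb E(\rho-1)_+\le\frac{(c\Lambda-1)(1-c)}{c(\Lambda-1)}=\frac{\Lambda+1-c\Lambda-1/c}{\Lambda-1}\le\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}=\tanh(\tfrac14\log\Lambda).$$

### A.2 Replacing a random Key

Let $k$ be a finitely supported random Key in one template box. We show that the box contains a Key $k'$ with

$$e^{q^\top k'}=\mathbb Ee^{q^\top k},\qquad\frac1{\cosh(\eta/2)}\le\frac{\mathbb Ee^{q_\star^\top k}}{e^{q_\star^\top k'}}\le\cosh^2\eta. \tag{A.1}$$

First suppose that $k=k_0+\xi d$, where $\xi\in\{-1,1\}$ takes both values. Put $\alpha=q^\top d$ and $\alpha_\star=q_\star^\top d$. Both lie in $[-\eta,\eta]$, and we may assume $\alpha\ge0$. Define

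$$\psi(t)=\log\mathbb Ee^{t\xi},\qquad M(t)=\psi(t)/t,\qquad M(0)=\mathbb E\xi.$$

The function $M$ takes values in $[-1,1]$. It is nondecreasing because $\psi$ is convex and $\psi(0)=0$. The Key $k'=k_0+M(\alpha)d$ satisfies the equality in (A.1). The logarithm of the ratio is

$$G=\alpha_\star\big(M(\alpha_\star)-M(\alpha)\big).$$

Monotonicity gives

$$G\le\eta\big(M(\eta)-M(-\eta)\big)=\log\big(\mathbb Ee^{\eta\xi}\,\mathbb Ee^{-\eta\xi}\big)\le\log\cosh^2\eta.$$

The last step holds because the two expectations sum to $2\cosh\eta$.

Monotonicity also gives $G\ge0$ unless $0<\alpha_\star<\alpha$. In that case,

$$-G=\frac{\alpha_\star}{\alpha}\psi(\alpha)-\psi(\alpha_\star)=\int_0^\alpha K(t)\psi''(t)\,dt,\qquad K(t)=\frac{\min\{t(\alpha-\alpha_\star),\ \alpha_\star(\alpha-t)\}}{\alpha}.$$

The tent $K$ has height at most $\alpha/4$. For $0\le z\le\alpha/4$, the set $\{K>z\}$ is thus an interval of length at most $\alpha-4z$. Also $\psi''(t)=\operatorname{sech}^2(t+t_0)$ for some $t_0$. Its integral over an interval of length $\ell$ is at most $2\tanh(\ell/2)$. Integrating over levels gives

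$$-G\le\int_0^{\alpha/4}2\tanh(\alpha/2-2z)\,dz=\log\cosh(\alpha/2)\le\log\cosh(\eta/2).$$

Now take any finite support. The distributions on it with the given mean of $e^{q^\top k}$ form a polytope whose vertices have at most two atoms. Write the given distribution as an average of vertices, and apply the result to each. The resulting Keys lie in the convex slice of the box on which $e^{q^\top k'}=\mathbb Ee^{q^\top k}$. The values of $e^{q_\star^\top k'}$ on this slice form an interval. Some Key in the slice therefore attains their average, and it satisfies (A.1).

### A.3 Upper and lower bounds

Given a mixture, replace each Key using (A.1). Replace each Value by its mean under the weights $e^{q^\top k}$. The resulting cache has moments $\mathbb E\Phi(\mathbf X)$.

The pooled target instead averages each row's Value under the weights $e^{q_\star^\top k}$. The ratio of the two weightings varies by a factor of at most $e^{4\eta}$. By Lemma 1, the two means differ by at most $2\omega\tanh\eta$. By (A.1) and Lemma 1, changing the rows' target weights costs at most $\Gamma_0(\eta)$ more. This proves the upper bound in (8).

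For the first lower bound, take $q=(1,1)$ and $q_\star=(-1,1/2)$. Row one has Key $(\xi_1,0)$ and Value $1$. Row two has Key $(0,c+\xi_2)$ and Value $-1$. Each $\xi_i$ ranges over $[-\eta,\eta]$. In the mixture, let $\xi_1=\pm\eta$ with equal probabilities, and let $\xi_2=\pm\eta$ with probabilities proportional to $e^{\mp\eta/2}$. Then

$$\mathbb Ee^{\xi_1}=\mathbb Ee^{-\xi_1}=\cosh\eta,\qquad\mathbb Ee^{\xi_2}=1,\qquad\mathbb Ee^{\xi_2/2}=1/\cosh(\eta/2).$$

Exactly one cache matches these moments. The ratio of the two target weights is $e^{-c/2}\cosh\eta\cosh(\eta/2)$ in the mixture and $e^{-c/2}/\cosh\eta$ in that cache. A ratio $\rho$ gives target $\tanh(\frac12\log\rho)$. As the rational $c$ tends to $\log\cosh(\eta/2)$, the ratios tend to $\Lambda_\eta^{\pm1/2}$. The gap therefore tends to $\Gamma_0(\eta)$.

For the second lower bound, take one row with box $[-\eta,\eta]\times[-\omega,\omega]$ and queries $q=1$, $q_\star=-1$. Mix $(\eta,-\omega)$ and $(-\eta,\omega)$ equally. The pooled target is $\omega\tanh\eta$. The matching cache has Value $-\omega\tanh\eta$.

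Finally, $\log\Lambda_\eta=\frac98\eta^2+O(\eta^4)$ gives the expansion. This proves Theorem 3. □

## B COMPUTING THE CERTIFICATE

### B.1 Finite precision

Take $\delta\le1$ rational. For a threshold $t$, consider the following convex function on the rational polytope (5):

$$G_t=\max\Big\{tZ_\star-a^\top b_\star,\ \max_e\big(\|b_e-Z_e\widehat y_e\|_2-\epsilon_eZ_e\big)\Big\}.$$

It can be evaluated to any number of bits in polynomial time. The logarithm of its Lipschitz constant is polynomially bounded. The ellipsoid method therefore estimates its minimum within $\kappa$, in time polynomial in the input and $\log(1/\kappa)$ (Grötschel et al., 1988, Section 4.3).

Choose $\kappa=\frac12\,3^{-\lceil B\rceil}\min\{\zeta,\delta\}$. Every normalizer is at least $e^{-B}$. The estimate gives one of two conclusions:

- If it exceeds $\kappa$, then $\min G_t>0$, so $H(0)<t$.
- Otherwise $\min G_t\le2\kappa$. Dividing by the normalizers gives $H(\zeta)\ge t-\delta$.

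Try $t=-1,-1+\delta,\dots$ until the first outcome occurs. It cannot occur at $-1$, because (6) is feasible with value at least $-1$. It must occur once $t>1+\delta$. Return $U=t+\delta$. The last two trials give $H(0)+\delta\le U\le H(\zeta)+3\delta$.

### B.2 Bounded record size

We prove Proposition 7. Put $M=N_{\rm rec}(d_v+1)+2$. Rank the rows of $T_\star$ by their target scores at the box centers. Call the first $\lceil M/\delta\rceil$ heavy, or all of them if there are fewer. In any mixture, each remaining row holds at most a fraction $e^{2\eta}\delta/M$ of the target weight.

Enumerate one slab for each heavy row and restrict (5) accordingly. Let $H'(\zeta)$ be the largest value among these programs. The proof of (7) still gives $H'(\zeta)\ge u(\zeta)-\delta$.

The Shapley–Folkman lemma states that a point of $\sum_i\operatorname{conv}S_i\subset\mathbb R^M$ has a representation in which all but $M$ summands lie in their sets $S_i$ (Starr, 1969). Apply it to the rows' contributions to $((Z_e,b_e)_e,Z_\star,a^\top b_\star)$. Some optimal mixture then has at most $M$ random rows. Replace each by one row with the same mean moments, staying in its slab if it is heavy. This gives a cache in $\mathcal P_Y(\zeta)$.

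For a heavy row, the target weight changes by a factor in $[e^{-\delta},e^\delta]$. By Lemma 1, its target-weighted mean of $a^\top v$ changes by at most $\delta/2$. The heavy rows thus change the target by at most $3\delta/2$ in total. The other replaced rows hold at most a fraction $e^{2\eta}\delta$ of the target weight, both before and after replacement. They change the target by at most $4e^{2\eta}\delta$.

Hence $H'(\zeta)\le u(\zeta)+O(\delta)$. Run B.1 with the minimum taken over all enumerated programs, and rescale $\delta$. □

## C PROOF OF THE ENCODING LEMMA

Let $s\ge2$ be the largest of $2$, $m$, $p$ and the number of scalar equations. Let $L$ be the least even integer above $C\log s$, for a sufficiently large constant $C$. Implicit constants do not depend on $C$.

Append two Key coordinates to the template. The record query is $(q,1,0)$ and the target query is $(q_\star,0,1)$. For each variable, create a *control row* with Key $(0,\theta_j,-L)$, where $\theta_j\in[-\eta,\eta]$. Add two known control rows with $\theta_\pm=\pm\eta$. Write $w_j=e^{\theta_j}$ and define

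$$x_j=\frac{w_j-w_-}{2\sinh\eta}\in[0,1].$$

Constants can be expressed through $1=e^{-\eta}w_+$. Each scalar equation of (9) then has the form

$$g+\sum_jc_jw_j=0,\qquad|c_j|=O(s). \tag{C.1}$$

The sum runs over the control rows. The term $g$ is zero or one coordinate of some $\Phi(X^{(c)})$. The coefficients can be computed to any precision in polynomial time.

### C.1 One unmasked record

For each copy and each template row $i$, create a *copy row* with Key box $\mathcal K_i\times\{(-L,0)\}$. Give each equation (C.1) its own Value coordinate, filled as follows:

- Control row $j$ has entry $e^{-L}c_j$.
- If $g=e^{q^\top k}$ for a copy row, that row has entry $1$.
- If $g=e^{q^\top k}v$ for a copy row, that row has entry $v$, ranging over its template interval.
- All other entries are zero.

The numerator of the unmasked record is exactly $e^{-L}$ times the vector of residuals in (C.1). Its normalizer is $O(s)$.

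Round each control Value to a rational vector with Euclidean error at most $8^{-L}$. This moves any output by at most $8^{-L}$. Set $\widehat y=0$ and $\epsilon=\zeta=8^{-L}$. Exact solutions are compatible, which proves (a). On $\mathcal P_Y(\zeta)$, the unrounded output has norm at most $3\cdot8^{-L}$. Each residual is thus $O(s(e/8)^L)\le\beta$, which proves (b).

Let $a$ be the indicator of the coordinates that carry an entry $v$. On a copy row, the target component of the Value is its template Value. On a control row it is a known number of size $O(s^2e^{-L})\le1$. The instance therefore has class $(\eta,\omega)$. Copy rows keep their template target weights, while the control rows have total target weight $O(se^{-L})$. This proves (c).

### C.2 Scalar Values

Now give the copy rows Key boxes $\mathcal K_i\times\{(0,0)\}$ and their scalar template Values. Give the control rows Value zero, and set $a=1$.

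A copy row with weight $w=e^{q^\top k}$ has equations for $w$ and $wv$. Replace them by the equivalent equations for $wv$ and $w(v-\frac12)$. Each equation (C.1) now has $g=w(v-y)$ with $y\in\{0,\frac12\}$, or has $g=0$, in which case we put $y=0$. Write $c_j=c_j^+-c_j^-$ with $1\le c_j^\pm=O(s)$.

For each equation, control row $j$ and sign $\sigma$, put $\rho=c_j^\sigma/|\sigma-y|$. Add a *helper row* with Value $\sigma$ and Key $(0,\theta,-L)$, where $|\theta-\log\rho|\le\eta$. Use two kinds of records:

- Mask to one helper and its control row, with output $\sigma\rho/(1+\rho)$. This states that $e^\theta=\rho w_j$.
- Mask to one equation's helpers and its copy row, if any, with output $y$. This states that $g+\sum e^\theta(\sigma-y)=0$, summed over those helpers.

Since $\rho(\sigma-y)=\sigma c_j^\sigma$, these records express (C.1).

Set every allowance and $\zeta$ to $\epsilon=8^{-L}$. Round each center $\log\rho$ and each output to a rational within $\epsilon/2$. For an exact solution, set each helper's $\theta$ to its rounded center plus $\theta_j$. By Lemma 1, the outputs move by at most $\epsilon/2$. This proves (a).

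Conversely, a cache in $\mathcal P_Y(\zeta)$ matches each unrounded output within $3\epsilon$. The first kind of record gives

$$|e^\theta-\rho w_j|\le3\epsilon(1+\rho)(e^\theta+w_j).$$

All weights, normalizers and numbers $\rho$ are polynomially bounded in $s$. The second kind of record therefore bounds each residual by $s^{O(1)}\epsilon\le\beta/4$. Undoing the change of equations multiplies errors by at most four, which proves (b). The helper and control rows have total target weight $O(s^2e^{-L})$, which proves (c). □

### C.3 The second record

Apply C.1 to the system in Theorem 6. For each complementary pair, add a Value coordinate. It has entry $1$ on the pair's two control rows, $-1$ on the two known control rows, and zero elsewhere. Extend $a$ and $\widehat y$ by zeros. In the first record, this coordinate has numerator $2\sinh\eta\,(x_j+x_j'-1)$. It vanishes on exact solutions, so (a), (b) and (c) persist.

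Add an unmasked record at half the first query, with output zero and allowance $2^{-L/2}$. Its normalizer lies between $1$ and $O(s)$. The new coordinate has numerator

$$\chi(x_j,x_j')=\sqrt{e^{-\eta}+2x_j\sinh\eta}+\sqrt{e^{-\eta}+2x_j'\sinh\eta}-2\cosh(\eta/2).$$

This vanishes on a Boolean solution. The old coordinates have total norm at most $s^{O(1)}e^{-L/2}\le2^{-L/2}$. Every Boolean solution thus satisfies both records.

Conversely, on $\mathcal P_Y(\zeta)$ we have $|x_j+x_j'-1|\le\beta$ and $|\chi(x_j,x_j')|=O(s2^{-L/2})\le\beta$. On the segment $x+x'=1$, the function $\chi$ is strictly concave and vanishes at both endpoints. The only common zeros of $x+x'-1$ and $\chi$ in $[0,1]^2$ are therefore $(0,1)$ and $(1,0)$. By compactness, a sufficiently small $\beta$, depending only on $\tau$ and $\eta$, places each pair within $\tau$ of one of them. □
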